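# A short proof that (non-)Zenoness is NP-complete on LU zone graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbreteau and Srivathsan proved that two problems are NP-complete when the input is a diagonal-free timed automaton together with its LU-extrapolated zone graph: deciding whether the automaton has a non-Zeno run, and deciding whether it has a Zeno run. We give a shorter proof of this theorem, for both problems and both LU-extrapolations. Each kind of run exists exactly when the zone graph has a cycle satisfying a syntactic condition. This one criterion gives membership in NP without auxiliary graphs, and NP-hardness without any further reasoning about time.

## Introduction

A timed automaton [1] controls its transitions with real-valued clocks. Some of its infinite runs may fit into a bounded amount of time. These *Zeno* runs describe no physical behaviour, so one wants to know whether a model has any, and also whether it has an infinite run along which time diverges.

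Verification tools explore a finite *abstract zone graph* of the automaton, commonly built with the LU-extrapolations of Behrmann et al. [2]. Once this graph is known, reachability is a graph search. Herbreteau and Srivathsan [5] showed that the two questions above are harder: for diagonal-free automata, both are NP-complete when the LU-extrapolated graph is part of the input.

Their proof has four separate arguments about timed runs. Membership for non-Zenoness goes through the guessing zone graph of [6], and membership for Zenoness adapts a second construction, the slow zone graph. Each of the two reductions from 3SAT then needs its own analysis of runs.

In this paper we derive all four bounds from one proposition about cycles of the zone graph itself. Lengthening delays can violate only upper bounds on clocks, and shortening delays can violate only lower bounds. On a periodic run it is easy to see which bounds are at risk, and this gives two syntactic conditions on a cycle. The NP algorithm guesses a short cycle and checks the condition. For hardness it is enough to encode a formula in the condition, which a single ring of choices does for each problem.

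We use two results without proof: region equivalence [1], and the basic properties of the LU-extrapolations on finite runs [2]. Neither concerns time divergence.

### Related work

The theorem and many of the ingredients below are known; our contribution is the shorter route. The condition for non-Zeno runs is a single-cycle form of the unblocked paths with clear nodes of Herbreteau, Srivathsan and Walukiewicz [6], who also introduced the insertion of half a time unit. The condition for Zeno runs appears in [5, Section 4] and goes back to Tripakis's sufficient condition for their absence [8]. Geometrically shrinking delays, the length bound on cycles, and the use of one-sided guards to collapse the zone graph also come from [5].

The proof in [5] relies on the soundness of the LU-extrapolations for infinite paths, due to Li [7]. We need only periodic paths, for which the pigeonhole argument of Deshpande et al. [3, Lemma 1] suffices. Our second reduction follows the classical one for paths avoiding forbidden pairs, by Gabow, Maheshwari and Osterweil [4].

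### Organization of the paper

Section 1 fixes the definitions and states the theorem. Section 2 proves the cycle criterion and membership in NP. Sections 3 and 4 contain the two reductions. Section 5 records two by-products, and Section 6 concludes.

## 1. Timed automata and the two problems

### 1.1. Timed automata

Let $X$ be a finite set of clocks. A *valuation* is a map $v:X\to\mathbb R_{\ge0}$, and $\mathbf 0$ is the zero valuation. A *guard* is a conjunction of *upper bounds* $x<c$, $x\le c$ and *lower bounds* $x>c$, $x\ge c$, with $x\in X$ and $c\in\mathbb N$. An equality counts as one bound of each kind. As in [5], guards are diagonal-free: they do not compare two clocks.

A *timed automaton* $\mathcal A=(Q,q_0,X,T)$ has a finite set of states $Q$, an initial state $q_0$, and a finite set $T$ of transitions $t=(q,g,R,q')$, where $g$ is a guard and $R\subseteq X$. There is a *step* $(q,v)\xrightarrow{\delta,t}(q',v')$ if $\delta\ge0$, the valuation $v+\delta$ satisfies $g$, and $v'$ is $v+\delta$ with the clocks of $R$ reset to zero.

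A *run* is a sequence of steps starting at $(q_0,\mathbf 0)$. If its delays are $\delta_1,\delta_2,\dots$ and its transitions are $t_1,t_2,\dots$, we say that it *executes* $t_1t_2\cdots$. An infinite run is *Zeno* if $\sum_i\delta_i<\infty$, and *non-Zeno* otherwise.

The value of a clock $x$ tested at step $i$ is

$$\delta_{r+1}+\dots+\delta_i, \tag{1}$$

where $r<i$ is the last earlier step that resets $x$, and $r=0$ if there is none. Changing the delays of a run gives another run exactly when the new values (1) satisfy all the guards.

**Theorem 1.1** (Regions [1]). *There is an equivalence $\sim$ on valuations, with finitely many classes, such that if $(q,v)\xrightarrow{\delta,t}(q',v')$ and $\bar v\sim v$, then $(q,\bar v)\xrightarrow{\bar\delta,t}(q',\bar v')$ for some $\bar\delta\ge0$ and some $\bar v'\sim v'$.*

### 1.2. Zones and LU-extrapolations

Let $X=\{x_1,\dots,x_n\}$, and let $x_0$ stand for the constant $0$. A *zone* is a set of valuations defined by constraints $x_i-x_j<c$ or $x_i-x_j\le c$, with $c\in\mathbb Z$. A nonempty zone is represented by its tightest constraint for each pair $i\ne j$, whose constant we write $c_{ij}\in\mathbb Z\cup\{\infty\}$. We write $\top$ for the zone of all valuations.

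Let $L(x)$ and $U(x)$ be the largest constants in a lower bound and in an upper bound on $x$ in $\mathcal A$, or $-\infty$ if there is no such bound. Put $L(x_0)=U(x_0)=0$. The operator $\mathsf{Extra}_{LU}$ weakens the constraint on $x_i-x_j$ as follows:

- if $c_{ij}>L(x_i)$, the constraint is erased;
- otherwise, if $-c_{ij}>U(x_j)$, it is replaced by $x_i-x_j<-U(x_j)$, which is vacuous when $U(x_j)=-\infty$.

The operator $\mathsf{Extra}^+_{LU}$ also erases the constraint when $i\neq0$ and either $-c_{0i}>L(x_i)$ or $-c_{0j}>U(x_j)$. From now on, $\mathfrak a$ denotes either operator.

The *abstract zone graph* $ZG^{\mathfrak a}(\mathcal A)$ has initial node $(q_0,\mathfrak a(Z_0))$, where $Z_0=\{\mathbf 0+\delta:\delta\ge0\}$. For a node $(q,Z)$ and a transition $t=(q,g,R,q')$, let $Z'$ be the set of valuations obtained from $Z$ by intersecting with $g$, resetting $R$, and letting any amount of time pass. If $Z'\ne\emptyset$, there is an edge labelled $t$ to $(q',\mathfrak a(Z'))$. Only reachable nodes belong to the graph. The graph is deterministic: a node has at most one outgoing edge with a given label.

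**Theorem 1.2** ([2]).

1. *For every zone $Z$, we have $Z\subseteq\mathsf{Extra}_{LU}(Z)\subseteq\mathsf{Extra}^+_{LU}(Z)$.*
2. *The graph $ZG^{\mathfrak a}(\mathcal A)$ is finite. A finite sequence of transitions labels a path from its initial node if and only if some run of $\mathcal A$ executes it.*

### 1.3. The two problems

Both problems receive $\mathcal A$ and the explicitly listed graph $ZG^{\mathfrak a}(\mathcal A)$ as input.

- **Non-Zenoness** ($\mathsf{NZP}^{\mathfrak a}$): does $\mathcal A$ have a non-Zeno run?
- **Zenoness** ($\mathsf{ZP}^{\mathfrak a}$): does $\mathcal A$ have a Zeno run?

It does not matter whether the graph is promised to be correct, since this can be checked in polynomial time by recomputing the successors of each node.

**Theorem 1.3** (Herbreteau and Srivathsan [5]). *For $\mathfrak a=\mathsf{Extra}_{LU}$ and for $\mathfrak a=\mathsf{Extra}^+_{LU}$, the problems $\mathsf{NZP}^{\mathfrak a}$ and $\mathsf{ZP}^{\mathfrak a}$ are NP-complete.*

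The theorem follows from Propositions 2.6, 3.1 and 4.1.

## 2. Reading (non-)Zeno runs from cycles

Write $G=ZG^{\mathfrak a}(\mathcal A)$. A *cycle* is a nonempty path of $G$ that ends at its starting node. It may repeat nodes and edges, and we denote it by its sequence of labels. Following [5], a transition *lifts* $x$ if its guard has a lower bound on $x$ with constant at least $1$.

### 2.1. The criterion

**Definition 2.1.** A cycle $w$ is

- *stretchable* if, for every upper bound on a clock $x$ in $w$, some transition of $w$ resets $x$, and some strictly earlier transition of $w$ does so when the constant of the bound is $0$;
- *compressible* if no clock is both reset and lifted in $w$.

The starting node matters for the first condition. A cycle that resets $x$ and then tests $x\le0$ is stretchable, whereas the same cycle started at the test is not. The starting node is the place where time will be allowed to pass.

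**Proposition 2.2.** *The automaton $\mathcal A$ has a non-Zeno run if and only if $G$ has a stretchable cycle. It has a Zeno run if and only if $G$ has a compressible cycle.*

Lemma 2.3 proves the forward directions. Lemmas 2.4 and 2.5 prove the converses.

**Lemma 2.3.** *If $\mathcal A$ has a non-Zeno (resp. Zeno) run, then $G$ has a stretchable (resp. compressible) cycle.*

*Proof.* Let $\rho$ be the run, with delays $\delta_i$ and transitions $t_i$. By Theorem 1.2 and determinism, $t_1t_2\cdots$ labels an infinite path of $G$. Let $I$ be the set of steps with positive delay if $\rho$ is non-Zeno, and the set of all steps if $\rho$ is Zeno. As $I$ is infinite, infinitely many of its steps leave the same node. Among these, choose $i$ and then $j>i$ so large that the transitions occurring in the cycle $w=t_i\cdots t_{j-1}$ are exactly those that occur infinitely often in $\rho$.

Suppose that $\rho$ is non-Zeno, and consider an upper bound on $x$ in $w$. It is satisfied infinitely often in $\rho$. Hence $w$ resets $x$, since otherwise $x$ would tend to infinity. If no earlier transition of $w$ resets $x$, then the tested value is at least $\delta_i>0$, so the constant is not $0$. Thus $w$ is stretchable.

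Suppose that $\rho$ is Zeno. If $w$ both reset and lifted $x$, then $\rho$ would contain infinitely many disjoint segments leading from a reset of $x$ to a later step lifting $x$. Each would last at least one time unit, which is impossible. Thus $w$ is compressible. ∎

**Lemma 2.4.** *Let $w$ be a cycle, and let $u$ label a path from the initial node to the start of $w$. Then some run executes $uw^\omega$.*

*Proof.* Let $m$ be the number of classes of $\sim$. By Theorem 1.2, some run executes $uw^m$. Its valuations after $uw^i$ and after $uw^j$ lie in the same class for some $0\le i<j\le m$. By Theorem 1.1, from any valuation of this class one can execute $w^{j-i}$ and return to the class. Repeat this forever. ∎

**Lemma 2.5.** *Suppose that a run $\rho$ executes $uw^\omega$. If $w$ is stretchable (resp. compressible), then some non-Zeno (resp. Zeno) run executes $uw^\omega$.*

*Proof.* Let $w$ be stretchable. We may assume that $\rho$ is Zeno. After moving finitely many copies of $w$ into $u$, the delays following $u$ sum to less than $1/2$. Add $1/2$ to the first delay of every copy of $w$ except the first copy. Time now diverges, and by (1) all lower bounds still hold.

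Consider an upper bound on $x$, with constant $c$, in a modified copy. If $x$ is reset earlier in that copy, the tested value is unchanged. Otherwise stretchability gives $c\ge1$, and the last reset of $x$ lies in the preceding copy. The sum (1) was then below $1/2$ and has gained exactly $1/2$. It is therefore below $1\le c$, and the bound holds.

Now let $w$ be compressible. Keep the delays along $uw$, and replace each later delay $\delta_i$ by $\min(\delta_i,2^{-i})$. Time now converges, and by (1) all upper bounds still hold. So do the lower bounds with constant $0$, because positive delays remain positive.

Any other lower bound after $uw$ concerns a clock that $w$ lifts, and hence never resets. The same bound held in the first copy of $w$, which is unchanged, and the clock has not decreased since. ∎

### 2.2. Short cycles

**Proposition 2.6.** *The problems $\mathsf{NZP}^{\mathfrak a}$ and $\mathsf{ZP}^{\mathfrak a}$ are in NP.*

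*Proof.* Let $G$ have $N$ nodes, and let $w$ be a cycle. Mark the first edge of $w$ and, for each clock reset in $w$, the first edge that resets it. Delete closed subpaths from each maximal segment of unmarked edges until that segment repeats no node. The result is a cycle $w'$ with at most $(|X|+1)N$ edges.

The cycle $w'$ is a subsequence of $w$ containing the first reset of each clock. So it resets the same clocks and has no new guards. Moreover, a retained edge that was preceded by a reset of $x$ is still preceded by one. Hence $w'$ is stretchable if $w$ is, and compressible if $w$ is.

By Proposition 2.2, it suffices to guess a cycle with at most $(|X|+1)N$ edges and check Definition 2.1. ∎

## 3. Stretchable cycles are NP-hard to find

Let $\phi=C_1\wedge\dots\wedge C_n$ be a 3CNF formula over variables $p_1,\dots,p_k$. In this section and the next, we build a ring-shaped automaton that is its own zone graph, and then apply Proposition 2.2.

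### Automaton $\mathcal N_\phi$

The states are $q_0,\dots,q_k$, with $q_0$ initial. There is one clock $x_m$ for each clause $C_m$. The transitions are:

- for each $i$ and each literal $\lambda\in\{p_i,\neg p_i\}$, an unguarded transition from $q_{i-1}$ to $q_i$ that resets $\{x_m:\lambda\text{ occurs in }C_m\}$;
- a *test* from $q_k$ to $q_0$, with guard $x_1\le0\wedge\dots\wedge x_n\le0$ and no reset.

A tour of the ring thus chooses an assignment and resets the clocks of the clauses it satisfies.

**Proposition 3.1.** *The problem $\mathsf{NZP}^{\mathfrak a}$ is NP-hard.*

*Proof.* We first compute the zone graph. Every clock has $L(x)=-\infty$, so extrapolation erases every constraint on $x_i-x_j$ with $i\ne0$. The remaining constraints bound clocks from below, and are vacuous if the zone contains $\mathbf 0$. Hence $\mathfrak a(Z)=\top$ whenever $\mathbf 0\in Z$.

The zone $Z_0$ contains $\mathbf 0$. So does every successor of $\top$, since $\mathbf 0$ satisfies all the guards. Therefore $ZG^{\mathfrak a}(\mathcal N_\phi)$ is the transition graph of $\mathcal N_\phi$ with $\top$ at every node, and it can be written down in polynomial time.

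If an assignment satisfies $\phi$, the tour from $q_0$ through its true literals resets every clock before the test. This tour is a stretchable cycle.

Conversely, take a stretchable cycle. Like every cycle of the ring, it contains the test. Before the first test it chooses at most one literal per variable, and these choices reset every clock. The chosen literals are therefore consistent and meet every clause, so $\phi$ is satisfiable.

By Proposition 2.2, $\mathcal N_\phi$ has a non-Zeno run if and only if $\phi$ is satisfiable. ∎

## 4. Compressible cycles are NP-hard to find

For Zenoness, clauses and variables exchange roles.

### Automaton $\mathcal Z_\phi$

The states are $r_0,\dots,r_{n-1}$, with $r_0$ initial, and we put $r_n=r_0$. There is one clock $x_i$ for each variable $p_i$. Each literal of $C_m$ gives a transition from $r_{m-1}$ to $r_m$:

- for a literal $p_i$, the transition is unguarded and resets $x_i$;
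- for a literal $\neg p_i$, it has guard $x_i\ge1$ and no reset.

**Proposition 4.1.** *The problem $\mathsf{ZP}^{\mathfrak a}$ is NP-hard.*

*Proof.* Every clock has $U(x)=-\infty$, so extrapolation erases or makes vacuous every constraint on $x_i-x_j$ with $j\ne0$. The remaining constraints bound clocks from above, and a nonempty zone closed under the passage of time has none. The zone $Z_0$ and all successors of $\top$ are of this kind, since every guard is satisfiable. So $ZG^{\mathfrak a}(\mathcal Z_\phi)$ is the transition graph of $\mathcal Z_\phi$ with $\top$ at every node, and it can be written down in polynomial time.

Every cycle selects at least one literal from each clause, and every selection of one literal per clause gives a cycle. A cycle is compressible exactly when it does not select both $p_i$ and $\neg p_i$ for any $i$. Hence a compressible cycle exists if and only if $\phi$ is satisfiable. By Proposition 2.2, this holds if and only if $\mathcal Z_\phi$ has a Zeno run. ∎

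This completes the proof of Theorem 1.3.

## 5. Discussion

### 5.1. What the extrapolations forget

Alongside NP-completeness, [5] states that the LU-extrapolations lack two preservation properties. The two rings show this directly.

*Weak order preservation* requires an abstraction to retain the inequalities $x\le y$ of a zone, for clocks that are tested for zero in the automaton and can be zero in the zone. For $\mathcal N_\phi$ with at least two clauses, $Z_0$ satisfies such an inequality, $x_1\le x_2$, but $\mathfrak a(Z_0)=\top$.

*Lift-safety* requires an abstraction to retain $x\ge1$ for lifted clocks. In $\mathcal Z_\phi$, the zone reached through a guard $x_i\ge1$ satisfies $x_i\ge1$, but is extrapolated to $\top$.

### 5.2. Büchi acceptance

The proof also covers the consequence noted in the conclusion of [5]. With the same input and a set of accepting states, it is NP-complete to decide whether some non-Zeno run visits an accepting state infinitely often.

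For membership, require the stretchable cycle to visit an accepting state. The cycle of Lemma 2.3 contains every transition that occurs infinitely often, and Lemmas 2.4 and 2.5 produce a run executing $uw^\omega$. In Proposition 2.6, also mark one edge entering an accepting state. For hardness, make every state of $\mathcal N_\phi$ accepting.

## 6. Conclusion

For diagonal-free automata given with their LU zone graphs, both kinds of infinite run are witnessed by a short cycle with a syntactic property. All reasoning about infinite timed runs is confined to Lemmas 2.3 to 2.5, and both NP-completeness results follow by combinatorial arguments.

The auxiliary graphs of [5, 6] serve a further purpose: they give polynomial algorithms for finer abstractions. We have not reproved those results, nor the PSPACE-completeness in [5] for the case where the automaton is the only input.
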